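# NORMAL POSTERIOR DISTRIBUTIONS AND UNIMPROVABLE ESTIMATORS FOR HIGH-TEMPERATURE GIBBS POPULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ observations from an $n$-dimensional Ising, Potts or vector spin population without external field, where $n/N\to y\in(0,\infty)$. The normalized interaction matrix has Haar distributed eigenvectors and a general spectrum bounded away from zero and infinity. The temperature is high in the sense that the squared normalized overlaps are uniformly integrable. We prove that the posterior distribution of the interaction matrix is asymptotically, in the normalized Wasserstein distance, the one computed as if the sample were normal. Normal Bayes rules therefore remain asymptotically optimal for all Lipschitz losses. For the quadratic loss, an explicit shrinkage estimator, which uses only bounds on the spectrum, is asymptotically unimprovable among all estimators.

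---

Serdobolskii [1] constructed a function of the sample covariance matrix $C$ that estimates a large inverse covariance matrix asymptotically at least as well as any generalized ridge estimator. Normality is not required. The same function underlies nonlinear shrinkage [2], [3]. For normal samples, rotation invariance explains why it is enough to modify the eigenvalues of $C$. For binary or categorical data this explanation fails, since the sample space has only finitely many symmetries. We show that, for a wide class of such populations, the estimator still cannot be improved by any use of the sample.

We study a sequence of problems

$$\mathfrak P=\{(\mathfrak M,\ \Omega,\ N,\ \mathfrak X,\ C)_n\},\qquad n\to\infty .$$

The sample space $\mathfrak M$ is an orbit of a compact group of orthogonal matrices on the sphere $|x|^2=n$ in $\mathbb R^n$, and $\nu$ is its invariant probability measure. The population is

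$$P_\Omega(dx)=Z^{-1}w(x)\,\nu(dx),\qquad w(x)=(\det\Omega)^{1/2}e^{x^T(I-\Omega)x/2},\qquad Z=\int w\,d\nu. \tag{1}$$

Note that $w$ is the density of $\mathbf N(0,\Omega^{-1})$ with respect to $\mathbf N(0,I)$. Given $\Omega$, the sample $\mathfrak X=(x_1,\dots,x_N)$ is drawn independently from $P_\Omega$. Put

$$C=N^{-1}\sum_m x_mx_m^T,\qquad \Sigma=\int xx^T\,dP_\Omega .$$

Write $\tau(A)=n^{-1}\operatorname{tr}A$. Let $|A|$ be the Frobenius norm, $\|A\|_2=|A|/\sqrt n$, and $\|A\|$ the spectral norm. Brackets $\langle\cdot\rangle$ denote the average over independent $x^1,x^2,\dots$ from $P_\Omega$, and

$$\xi_{ab}=n^{-1/2}(x^a\cdot x^b-n\delta_{ab}).$$

The letter $c$ denotes positive constants independent of $n$. Our conditions are as follows.

**A.** $\Omega=U^TDU$, where $U$ is Haar distributed on $\mathrm O(n)$ and $D$ is non-random and diagonal, with $\tau(D^{-1})=1$. The eigenvalues of $D^{-1}$ lie in a fixed segment $[c_1,c_2]$, $c_1>0$, and their empirical distribution tends to $F_0$. We put $\Lambda_k=\int u^k\,dF_0$.

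**B.** For independent $x^1,\dots,x^k$ with law $\nu$ and each fixed $k$, the variables $\xi_{ab}$, $a<b$, converge jointly to independent standard normal variables.

**C.** $n/N\to y$, where $0<y<\infty$.

**D.** The variables $\xi_{12}^2$ are uniformly integrable with respect to $\mathbf E\langle\cdot\rangle$.

The equality $\tau(D^{-1})=1$ is a normalization, because adding a multiple of $I$ to $\Omega$ does not change $P_\Omega$. By the central limit theorem, B holds for $\{-1,1\}^n$ (the Ising model), for products of vertex sets of a fixed regular simplex (the Potts model), and for products of spheres of a fixed dimension. Condition D describes the high-temperature phase. It holds if the fourth moments of all unit projections of $x$ are uniformly bounded, and Lemma 3 gives an explicit test for it.

The main result is Theorem 2: under A–D, the posterior distribution of $\Omega$ is asymptotically the normal one. Theorem 3 identifies the least quadratic loss and an estimator that approaches it. All probabilities include the choice of $U$, so these results concern typical orientations. Condition D cannot be omitted (Remark 1).

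The errors of learning Ising interactions for $N\asymp n$ were calculated by the replica method in [4], [5], for estimators that fit one row at a time. Our lower bound is rigorous and covers all estimators. The relation $\Sigma\approx\Omega^{-1}$ of Theorem 1 was predicted in [6]. For Gaussian interactions it was proved, in stronger norms, in [7], [8]. For general spectra, the free energy and the dynamics are studied in [9], [10], [11]. The difficulty in our problem is that the posterior lives on a curved orbit, need not be log-concave, and contains the factor $Z^{-N}$.

We use the following standard inequalities [12]. Let $\mu_0=e^{-V}d\mathrm{vol}$ be a probability measure on a complete connected manifold with $\mathrm{Ric}+\nabla^2V\ge\rho$. Let $\mathcal K$, $\mathcal I$ and $W_2$ be the relative entropy, relative Fisher information and Wasserstein distance of a measure $\mu$ from $\mu_0$. Then

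$$\mathcal K\le W_2\sqrt{\mathcal I}-\frac\rho2W_2^2,\qquad\text{and, if }\rho>0,\qquad \frac\rho2W_2^2\le\mathcal K\le\frac{\mathcal I}{2\rho}. \tag{2}$$

The group $\mathrm{SO}(m)$ with the Frobenius metric has $\mathrm{Ric}=(m-2)/4$, and its geodesic distance is between $1$ and $\pi/2$ times the Frobenius distance [13].

## Quadratic Forms in Gibbs Populations

The concentration of quadratic forms is an assumption in [1]. Here we derive it and identify the centering. For a symmetric $k\times k$ matrix $\xi$, define

$$L_k(\xi)=(\det D)^{k/2}\,\mathbf E\exp\Big(\tfrac12\operatorname{tr}\big[(nI+\sqrt n\,\xi)V^T(I-D)V\big]\Big),$$

where $V$ consists of the first $k$ columns of $U$. This function is convex. By rotation invariance, $\mathbf E\prod_a w(x^a)=L_k((\xi_{ab}))$ for any fixed $x^1,\dots,x^k\in\mathbb R^n$. Let $\mu_s$ be the law under which the entries $\xi_{ab}$, $a\le b$, are independent and $\mathbf N(0,s(1+\delta_{ab}))$.

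**Lemma 1.** *Under A, $L_k\to d\mu_{\Lambda_2}/d\mu_1$ uniformly on compact sets.*

*Proof.* Let $\mu^{(n)}$ be the law of $\xi$ for standard normal vectors. Then $L_k\mu^{(n)}$ is its law for vectors from $\mathbf N(0,D^{-1})$. By the central limit theorem, $\mu^{(n)}\to\mu_1$ and $L_k\mu^{(n)}\to\mu_{\Lambda_2}$.

Take a nonzero continuous $\varphi\ge0$ with compact support. By Jensen's inequality, the value of $L_k$ at the barycenter of $\varphi\mu^{(n)}$ is at most $\int\varphi L_k\,d\mu^{(n)}/\int\varphi\,d\mu^{(n)}$, which is bounded. Choosing $\varphi$ concentrated near the vertices of a large simplex, we see that the $L_k$ are uniformly bounded on every compact set. Being convex, they are locally equicontinuous. The two weak limits identify every subsequential limit. □

**Lemma 2.** *Under A and D, $\mathbf E|\log Z|\le c$, and $n^{-1}x_1^T\Omega^{-1}x_1\to\Lambda_2$ in probability.*

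*Proof.* We may take $U\in\mathrm{SO}(n)$ without changing the law of $\Omega$. Differentiation along rotations gives

$$|\nabla_U\log Z|=\tfrac12|\Omega\Sigma-\Sigma\Omega|. \tag{3}$$

Since $\tau(\Sigma^2)=\langle\xi_{12}^2\rangle$, we have $\mathbf E|\nabla\log Z|^2\le cn$.

The group preserving $\mathfrak M$ acts transitively. Hence the marginal law of $x=x_1$ is $\nu$, and the conditional law of $(Z,\tau(\Sigma^2),x^T\Omega^{-1}x)$ does not depend on $x$. We fix $x$. The conditional density of $U$ is $w/Z$.

Put $v=Ux$ and $\psi(v)=v^TDv-n$. Let $h(v)$ be the uniform average of $1/Z$ over the fiber $\{U:Ux=v\}$. The density of $v$ on the sphere is $(\det D)^{1/2}e^{-\psi/2}h$, and

$$\mathbf E\log\frac1Z=\mathbf E\log\frac1{Zh}+\mathbf E\log h. \tag{4}$$

The first term is the mean relative entropy on the fibers, which are copies of $\mathrm{SO}(n-1)$. By (2) it is at most $cn^{-1}\mathbf E|\nabla\log Z|^2\le c$.

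For a unit vector $e\perp v$, the rotation with generator $(ev^T-ve^T)/n$ maps fibers to fibers and moves $v$ with velocity $e$. Its generator has squared norm $2/n$. Therefore

$$\mathbf E|\nabla\log h|^2\le 2n^{-1}\mathbf E|\nabla\log Z|^2\le c .$$

Let $a=v^TD^{-1}v/n\ge c_1$. The tangent field $t=D^{-1}v-av$ satisfies $\operatorname{div}t-t\cdot\nabla\psi/2=a\psi$. Integration by parts on the sphere yields

$$\mathbf E\,a\psi^2=-\mathbf E\,t\cdot\nabla\psi-\mathbf E\,\psi\,t\cdot\nabla\log h.$$

Since $|t|+|\nabla\psi|\le c\sqrt n$, it follows that $\mathbf E\psi^2\le cn$.

Now let $r>0$ be independent of $v$, with $nr^2\sim\chi_n^2$. The density of $rv$ with respect to $\mathbf N(0,D^{-1})$ is $h(v)e^{(r^2-1)\psi(v)/2}$. Its relative entropy equals $\mathbf E\log h$, and its Fisher information is

$$\mathbf E\,r^{-2}\big|\nabla\log h+\tfrac12(r^2-1)\nabla\psi\big|^2+n^{-1}\mathbf E\,r^2\psi^2\le c,$$

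because $\mathbf E\,r^{-2}(r^2-1)^2=2/(n-2)$. By (2), $\mathbf E\log h\le c$. Together with (4) and $\mathbf EZ=L_1(0)\le c$, this proves the first assertion.

Since the relative entropy of $rv$ is bounded, events of vanishing normal probability have vanishing probability for $rv$. Thus $r^2v^TD^{-1}v/n\to\Lambda_2$, while $r\to1$. □

**Theorem 1.** *Under A, B and D, the quantity*

$$\gamma=\sup_{\|A\|_2\le1}\big\langle|n^{-1}x^TAx-\tau(A\Omega^{-1})|\big\rangle$$

*satisfies $\mathbf E\gamma^2\to0$. In particular,*

$$\mathbf E\|\Sigma-\Omega^{-1}\|_2^2\to0,\qquad \mathbf E|\nabla_U\log Z|^2=o(n). \tag{5}$$

*Proof.* Let $\zeta_{ab}$, $a<b$, be independent $\mathbf N(0,\Lambda_2)$ variables. By B and Lemma 1, for a continuous compactly supported function $\varphi$ of the off-diagonal entries,

$$\mathbf E\,Z^k\langle\varphi(\xi)\rangle=\int\varphi L_k\,d\nu^{k}\to\Lambda_2^{-k/2}\,\mathbf E\varphi(\zeta). \tag{6}$$

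Here $\Lambda_2\ge1$. Take a bounded continuous $f$ with $\mathbf Ef(\zeta_{12})=0$, and put

$$\Theta_k(\xi)=\max_{|s_a|\le1}\binom k2^{-1}\Big|\sum_{a<b}s_as_bf(\xi_{ab})\Big|.$$

The maximum is attained at signs. Hoeffding's inequality gives $\mathbf P(\Theta_k(\zeta)\ge\varepsilon)\le2^{k+1}e^{-c\varepsilon^2k^2}$. By D the arrays $\xi$ are tight, so (6) implies

$$\limsup_n\mathbf P(\Theta_k(\xi)\ge2\varepsilon,\ Z\ge\delta)\le\delta^{-k}2^{k+1}e^{-c\varepsilon^2k^2}.$$

By Lemma 2, $\mathbf P(Z<\delta)\le c/\log(1/\delta)$. Also, $|\langle s(x^1)s(x^2)f(\xi_{12})\rangle|\le\langle\Theta_k\rangle$ for every function $s$ with $|s|\le1$. Letting $k\to\infty$ and then $\delta,\varepsilon\to0$, we obtain

$$\mathbf E\sup_{|s|\le1}|\langle s(x^1)s(x^2)f(\xi_{12})\rangle|\to0. \tag{7}$$

By truncation and D, (7) also holds for $f(t)=t^2-\Lambda_2$.

Put $a(x)=x^T\Omega^{-1}x/n$. By duality,

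$$\gamma^2=\sup_{|s|\le1}\|\langle s(x)(xx^T-\Omega^{-1})\rangle\|_2^2=\sup_{|s|\le1}\big\langle s(x^1)s(x^2)\,[\xi_{12}^2-a(x^1)-a(x^2)+\tau(D^{-2})]\big\rangle .$$

Now (7) and Lemma 2 give $\mathbf E\gamma^2\to0$. The choice $s=1$ and (3) give (5). □

To check D, define

$$\theta_n=\sup_{s:\,D+sI>0}\Big\{\big[\tau((D+sI)^{-1})\big]^{-2}-\big[\tau((D+sI)^{-2})\big]^{-1}\Big\}. \tag{8}$$

**Lemma 3.** *Suppose A holds, and $\sup_n\int e^{\theta\xi_{12}^2/2}\,d\nu^2<\infty$ for some $\theta>\limsup\theta_n$. Then D holds.*

*Proof.* Let $x^1,x^2\in\mathfrak M$ and $x^1\cdot x^2=nq$, $|q|<1$. The vectors $u_\pm=(x^1\pm x^2)/\sqrt2$ are orthogonal and have squared lengths $nt_\pm$, where $t_\pm=1\pm q$. Moreover, $w(x^1)w(x^2)=w(u_+)w(u_-)$.

Define $s(t)$ by $\tau((D+s(t)I)^{-1})=t$. The Haar average of

$$\prod_\pm\exp\big(-\tfrac12u_\pm^T[\Omega+(s(t_\pm)-1/t_\pm)I]u_\pm\big)$$

is convex in the Gram matrix of $u_\pm$. It is therefore at most its mean for independent $u_\pm\sim\mathbf N(0,t_\pm I)$. Evaluating this mean gives $\log L_2\le n\phi(t_+)+n\phi(t_-)$, where

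$$2\phi(t)=t-1-\log t+ts(t)-\tau(\log(I+s(t)D^{-1})).$$

Here $\phi(1)=\phi'(1)=0$, and $2\phi''$ is the expression in braces in (8). Thus $L_2\le e^{\theta_n\xi_{12}^2/2}$, also for $|q|=1$ by continuity. Hence $\mathbf EZ^2\langle1+\xi_{12}^8\rangle\le c$.

We finish by an argument of Talagrand [14]. Since $\mathbf EZ\to\Lambda_2^{-1/2}$, the Paley–Zygmund and Markov inequalities show that $\mathcal A=\{Z\ge\delta,\ \tau(\Sigma^2)\le1/\delta\}$ has probability at least $\delta$, for some fixed $\delta>0$. On the orbit, $\log Z$ agrees with a convex function of $\Omega$ whose gradient is $-\Sigma/2$. Therefore

$$\log Z\ge\log\delta-c\sqrt n\operatorname{dist}(U,\mathcal A).$$

Concentration on $\mathrm{SO}(n)$ [13] gives $\mathbf EZ^{-2}\le c$. By the Cauchy–Schwarz inequality, $\mathbf E\langle\xi_{12}^4\rangle\le c$. □

**Example 1.** By Hoeffding's lemma, Lemma 3 applies to the Ising model if $\limsup\theta_n<1$, and to the $q$-state Potts model if $\limsup\theta_n<4(q-1)/q^2$.

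If the spectrum of $D$ lies in a segment of length $l$, then $\theta_n\le l^2$. Indeed, let the spectrum of $D+sI=H^{-1}$ lie in $[a,a+l]$, and write $1/\tau(H)=a+z$. The inequality $(a^{-1}I-H)(H-(a+l)^{-1}I)\ge0$ bounds the braces in (8) by $z(l-z)(a+z)/(a+l-z)\le l^2$. Thus every shape of the spectrum is allowed at sufficiently high temperature.

## Spectral Functions Near the Diagonal

Let $G$ be an $n\times N$ matrix with independent columns from $\mathbf N(0,N^{-1}D^{-1})$. We recall some facts about $GG^T$ under A and C [15]. Its norm has bounded moments. Its empirical spectral distribution tends to a law $F$ with mean $1$, and $g(z)=\int(z-u)^{-1}dF(u)$ satisfies

$$zg(z)=\int\big[1-t\big((1-y)z^{-1}+yg(z)\big)\big]^{-1}dF_0(t). \tag{9}$$

The law $F$ has mass $(1-1/y)_+$ at zero. The remaining mass has a density supported in $[c_1(1-\sqrt y)^2,c_2(1+\sqrt y)^2]$. From either half-plane, $g$ extends continuously to $(0,\infty)$. Fix $u_*>c_2(1+\sqrt y)^2$.

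The extremal function of [1] is

$$\Gamma(u)=(1-y)u^{-1}+2y\operatorname{Re}g(u),\qquad u>0. \tag{10}$$

We truncate its values to $[1/c_2,1/c_1]$. The next proof shows that this changes nothing $F$-almost everywhere. For $y>1$, define $\Gamma(0)$ by $\int\Gamma\,dF=\Lambda_{-1}$. Otherwise put $\Gamma(0)=1$.

Call a sequence of random matrices $S\ge0$ *regular* if $\operatorname{rank}S\le N$, $\mathbf E\tau(S)\to1$, and each of the quantities

$$\tau\big(B(I+tS)^{-1}B'(I+t'S)^{-1}\big),\qquad B,B'\in\{I,D\},\quad t,t'\ge0, \tag{11}$$

differs by $o(1)$ in probability from its expectation for $S=GG^T$.

Write $S=U\lambda U^T$, where $\lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_n)$. In this basis put $\Omega=U^TDU$ and $\Delta=\Omega-\Gamma(\lambda)$. Define

$$F_n=\frac1n\sum_i\delta_{\lambda_i},\qquad m_n=\frac1n\sum_i\Omega_{ii}\delta_{\lambda_i},\qquad b_n(\delta)=\frac1n\sum_{\substack{|\lambda_i-\lambda_j|\le\delta\\ \lambda_i+\lambda_j>0}}\Delta_{ij}^2 .$$

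**Lemma 4.** *Let A and C hold and let $S$ be regular. For every bounded $f$ on $[0,\infty)$ that is continuous on $(0,\infty)$,*

$$\int f\,dF_n\to\int f\,dF,\qquad\int f\,dm_n\to\int f\,\Gamma\,dF$$

*in probability. Moreover,*

$$\mathbf E\int_{u>u_*}u\,dF_n\to0,\qquad\lim_{\delta\to0}\limsup_n\mathbf E\,b_n(\delta)=0. \tag{12}$$

*Proof.* Put $\kappa_n=n^{-1}\sum_{i,j}\Omega_{ij}^2\delta_{(\lambda_i,\lambda_j)}$. The quantities (11) include the Stieltjes transforms of the tight measures $F_n,m_n,\kappa_n$. Passing to a subsequence, we may assume that these measures converge weakly in probability to non-random limits $F,m,\kappa$, the same as for $GG^T$.

For $S=GG^T$ and a monomial $H$ in $S$ and $D$, normal integration by parts (the Stein–Haff identity [16]) gives

$$\mathbf E\tau(DSH)=\mathbf E\tau(H)+\sum_{H=H_1SH_2}\mathbf E\Big[\frac nN\tau(SH_1)\tau(H_2)+\frac1N\tau(SH_1H_2^T)\Big].$$

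Take $H=S^{j-1}$ and $H=S^{j-1}DS^l$, with $j,l\ge1$. In each product of traces, one factor is a moment of $F_n$ and converges in the square mean. We obtain

$$\int f\,dm=(1-y)\int\frac{f(u)}u\,dF+y\iint\frac{f(u)-f(v)}{u-v}\,dF\,dF, \tag{13}$$

$$\int\varphi\,d\kappa=\int\Big[(1-y)\frac{\varphi(v,v)}v+y\int\frac{\varphi(u,v)+\varphi(v,u)-2\varphi(v,v)}{u-v}\,dF(u)\Big]dm(v) \tag{14}$$

for $f=u^j$ and $\varphi=u^jv^l$. By polynomial approximation of $f/u$ and $\varphi/(uv)$ in $C^1$, these identities hold for smooth functions with compact support in $(0,\infty)$ and $(0,\infty)^2$.

Put $k_\eta(t)=\eta^2/(t^2+\eta^2)$. Insert $1-k_\eta(u-v)$ in the double integral in (13) and let $\eta\to0$. This shows that the integral equals $2\int f\operatorname{Re}g\,dF$. Hence $dm/dF$ equals (10) for $u>0$. It lies in $[1/c_2,1/c_1]$ because each $\Omega_{ii}$ does. The total mass of $m$ is $\Lambda_{-1}$, so $dm=\Gamma\,dF$ at zero as well.

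In (14) take $\varphi=f(u)f(v)k_\eta(u-v)$. Then

$$\frac{\varphi(u,v)-\varphi(v,v)}{u-v}=f(v)k_\eta(u-v)\frac{f(u)-f(v)}{u-v}+f^2(v)\frac{v-u}{(v-u)^2+\eta^2}.$$

The integral of the first term vanishes as $\eta\to0$, since $F$ has no positive atoms. The second term produces $f^2\operatorname{Re}g$. Thus $\int_{u=v}f^2\,d\kappa=\int f^2\,\Gamma\,dm$, and consequently

$$\kappa\{u=v>0\}=\int_{u>0}\Gamma^2\,dF. \tag{15}$$

The rank condition gives $F_n\{0\}\ge(1-N/n)_+$. Hence $F_n((0,\varepsilon])\le F((0,\varepsilon])+o(1)$ in probability. The measure $m_n$ and the marginals of $\kappa_n$ are bounded by $cF_n$, so for none of these measures does additional mass accumulate at the origin. This proves the assertions about $f$. It also lets us pass to the upper limit in

$$b_n(\delta)=\kappa_n\{|u-v|\le\delta,\ u+v>0\}-2\int_{u>0}\Gamma\,dm_n+\int_{u>0}\Gamma^2\,dF_n .$$

As $b_n$ is bounded, (15) gives the second relation in (12). The first follows from $\mathbf E\tau(S)\to1=\int u\,dF$. □

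For $C\ge0$, let $\pi_C^0$ be the law on $\mathrm O(n)$ with density proportional to $\exp(-\frac N2\operatorname{tr}U^TDUC)$. This is the posterior law of $U$ for a sample from $\mathbf N(0,\Omega^{-1})$. Let $\tilde\lambda$ be the ordered spectrum of an independent copy of $GG^T$. By Lemma 4, the spectrum of any regular sequence satisfies

$$n^{-1}\,\mathbf E\sum_i|\lambda_i-\tilde\lambda_i|\to0. \tag{16}$$

If $\operatorname{rank}\lambda\le N$, let $X_\lambda$ be the rectangular diagonal $n\times N$ matrix with entries $s_i=\sqrt{\lambda_i}$.

**Lemma 5.** *Under A–D the following sequences are regular.*

1. *$GG^T$.*
2. *$UCU^T$, for a sample from (1).*
3. *$U\lambda U^T$, where $\lambda\ge0$ has rank at most $N$ and satisfies (16), and $U$ has conditional law $\pi^0_\lambda$.*

*Proof.* Changing one observation changes (11) by $O(1/n)$. In cases 1 and 2 the variance of (11), conditionally on $U$ in case 2, is therefore $O(1/n)$.

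To compare the means, we replace the vectors $Ux_m$ by normal ones, one at a time, as in [17]. If $H$ is the resolvent with the vector $x$ omitted, the full resolvent is

$$H-\frac{tN^{-1}Hxx^TH}{1+tN^{-1}x^THx}.$$

Thus the contribution of $x$ to the unnormalized trace in (11) is a rational function of six forms $N^{-1}x^TAx$. The matrices $A$ are bounded and, given $U$, independent of $x$. The denominators are at least $1$. Both for $x=Ux_m$ and for normal $x$, these forms have bounded moments and are within $c(\gamma+n^{-1/2})$ in the mean of $N^{-1}\operatorname{tr}AD^{-1}$. In the first case they are bounded, and in the second their variances are $O(1/n)$. Summing over the $N$ replacements shows that the means of (11) differ by at most $c(\gamma+n^{-1/2})$. Theorem 1 proves case 2.

For case 3, let $V$ be an independent Haar matrix in $\mathrm O(N)$. The matrix $G$ is distributed as $U'X_{\tilde\lambda}V^T$, where $U'\sim\pi^0_{\tilde\lambda}$. Also,

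$$\Big|\log\frac{d\pi^0_\lambda}{d\pi^0_{\tilde\lambda}}\Big|\le N\|D\|\sum_i|\lambda_i-\tilde\lambda_i|. \tag{17}$$

Hence the law of $UX_{\tilde\lambda}V^T$ has relative entropy $o(n^2)$ with respect to that of $G$. By (2) and (16), we can couple $Y=UX_\lambda V^T$ with $G$ so that $\mathbf E|Y-G|^2=o(n)$. It remains to note that $(I+tYY^T)^{-1}$ is a Lipschitz function of $Y$ in the Frobenius norm. □

## Normal Approximation of the Posterior Distribution

Let $\mathsf d$ be the Wasserstein distance of order one on $\mathrm O(n)$ for the bounded metric $\|U-U'\|_2$.

The next two lemmas assume A, C and the following situation. Some observed data determine an ordered spectrum $\lambda$ and a smooth function $\psi$. Given the data, $U$ has a law $\pi$ such that

$$d\pi\propto\exp\Big(-\frac N2\operatorname{tr}U^TDU\lambda-N\psi(U)\Big)dU,\qquad\mathbf E|\nabla\psi|^2=o(n),\qquad U\lambda U^T\text{ is regular}. \tag{18}$$

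We show that (18) determines $\pi$ asymptotically. Rotations that mix well separated sample eigenvalues are treated by Stein's method, in the form that uses infinitesimal symmetries and Stein kernels [18], [19]. Rotations that mix nearby eigenvalues are controlled by the curvature of the group. The division into two scales is in the spirit of [20].

**Lemma 6.** *Under (18), let $Y=UX_\lambda V^T$, where $V$ is an independent Haar matrix. Then $Y$ can be coupled with a copy of $G$ that is independent of the data, so that $\mathbf E|Y-G|=o(\sqrt n)$.*

*Proof.* Fix the data, and write $\mathbf E'$ for the conditional expectation. The law of $G$ is stationary for the generator

$$\mathcal Lf=N^{-1}\operatorname{tr}\nabla^2f-DY\cdot\nabla f .$$

Its semigroup is $P_th(Y)=\mathbf Eh(e^{-tD}Y+(I-e^{-2tD})^{1/2}G)$. If $h$ is 1-Lipschitz, then

$$|\nabla P_th|\le e^{-t/c_2},\qquad|\nabla^2P_th|\le c\sqrt N(1+t^{-1/2})e^{-t/c_2}. \tag{19}$$

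The second bound is in the Hilbert–Schmidt norm. It follows by one normal integration by parts and Bessel's inequality $|\mathbf E\nabla h\otimes G_0|^2\le\mathbf E|\nabla h|^2$, where $G_0$ is standard normal. Moreover,

$$\mathbf Eh(G)-\mathbf E'h(Y)=\int_0^\infty\mathbf E'\mathcal LP_th(Y)\,dt. \tag{20}$$

We compare $\mathcal L$ with an operator that has zero conditional mean. Let $p=\min(n,N)$, let $e_{ij}$ be the matrix units, and put $K_{ij}=e_{ij}-e_{ji}$. Consider the curves $Ue^{tK}X_\lambda e^{-tK'}V^T$ of the following three types. To each we attach a number $\alpha$ and a diagonal matrix $H_\alpha$.

| Indices | Generators | $\alpha$ | $H_\alpha$ |
|---|---|---|---|
| $i<j\le p$ | $K=K_{ij}/\sqrt2,\ K'=K_{ij}/\sqrt2$ | $s_i-s_j$ | $e_{ii}-e_{jj}$ |
| $i<j\le p$ | $K=K_{ij}/\sqrt2,\ K'=-K_{ij}/\sqrt2$ | $s_i+s_j$ | $e_{ii}+e_{jj}$ |
| $i\le p<j\le\max(n,N)$ | $K_{ij}$ on the larger side, $0$ on the other | $s_i$ | $e_{ii}$ |

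In the frame $(U,V)$, the velocity of the curve is $\alpha T_\alpha$ and its acceleration is $-\alpha H_\alpha$. Up to sign, $T_\alpha$ is $(e_{ij}+e_{ji})/\sqrt2$ for the first type, $(e_{ij}-e_{ji})/\sqrt2$ for the second, and a matrix unit for the third. Together with $e_{11},\dots,e_{pp}$, the $T_\alpha$ form an orthonormal basis of the $n\times N$ matrices.

Let $\partial_\alpha$ denote differentiation along the corresponding curve. For $\eta>0$, summing over all the curves, put

$$\mathcal L'f=\frac1N\sum_\alpha\frac{\partial_\alpha^2f+(\partial_\alpha\log\pi)\,\partial_\alpha f}{\alpha^2+\eta^2}.$$

Invariance of the Haar measure gives $\mathbf E'\mathcal L'f=0$. Put $\chi(t)=t/(t^2+\eta^2)$. Since $\partial_\alpha\log\pi=-N\alpha\,(\Omega X_\lambda\cdot T_\alpha)-N\partial_\alpha\psi$, we have in the same frame

$$(\mathcal L-\mathcal L')f=\frac1N\Big[\sum_{i\le p}\nabla^2f(e_{ii},e_{ii})+\sum_\alpha k_\eta(\alpha)\nabla^2f(T_\alpha,T_\alpha)\Big]-B\cdot\nabla f,$$

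$$B=\sum_\alpha\big[k_\eta(\alpha)(\Delta X_\lambda\cdot T_\alpha)-\chi(\alpha)\partial_\alpha\psi\big]T_\alpha+\sum_{i\le p}(s_i\Omega_{ii}-a_i)e_{ii}.$$

Here $a_i$ is the $i$th diagonal entry of $N^{-1}\sum_\alpha\chi(\alpha)H_\alpha$. With $z=s_i-\mathrm i\eta$ and $g_n(z)=\int(z-u)^{-1}dF_n$,

$$a_i=\operatorname{Re}\big[(1-n/N)z^{-1}+2(n/N)\,z\,g_n(z^2)\big]+O\big((N\eta)^{-1}\big).$$

By (19), (20) and Kantorovich duality, there is a conditional coupling with

$$n^{-1/2}\,\mathbf E'|Y-G|\le cn^{-1}\Big(p+\sum_\alpha k_\eta^2(\alpha)\Big)^{1/2}+cn^{-1/2}\,\mathbf E'|B|. \tag{21}$$

We average over the data and let $n\to\infty$, then $\eta\to0$. The first term vanishes, because the limit distribution of $s_1,\dots,s_p$ has no atoms. For the second,

$$\frac{|B|^2}n\le\frac cn\sum_{i,j}k_\eta(s_i-s_j)\lambda_j\Delta_{ij}^2+\frac{c|\nabla\psi|^2}{n\eta^2}+\frac cn\sum_{i\le p}\big(s_i\Gamma(\lambda_i)-a_i\big)^2 .$$

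In the first sum, treat separately the terms with $\lambda_j>u_*$, the remaining terms with $|\lambda_i-\lambda_j|\le\delta$, and the rest. The first two parts are small by (12) and $\|\Delta\|\le c$. In the third part, $k_\eta$ tends to zero uniformly. The term with $\nabla\psi$ vanishes by (18).

As $n\to\infty$, the mean of the last term tends to

$$c\int_{u>0}\Big(\sqrt u\,\Gamma(u)-\operatorname{Re}\big[(1-y)z^{-1}+2yzg(z^2)\big]\Big)^2dF(u),\qquad z=\sqrt u-\mathrm i\eta .$$

The integrand tends to zero $F$-almost everywhere as $\eta\to0$. For $y\ne1$ it is bounded, because the positive support of $F$ is separated from zero. For $y=1$, (9) implies $|zg(z^2)|^2\le2/c_1$ whenever $|g(z^2)|\ge2/c_1$, so it is again bounded. Thus the right side of (21) vanishes in the mean. □

Divide $\{1,\dots,p\}$ into $r$ consecutive blocks whose sizes differ by at most one. If $n>p$, let $\{p+1,\dots,n\}$ be one more block. Let $\mathcal H_r$ be the group of all block diagonal orthogonal matrices. For a law $\pi$, let $\pi*\mathcal H_r$ be its image under right multiplication by an independent Haar element of $\mathcal H_r$. Let $\tilde U$ be an ordered eigenvector matrix of $GG^T$, and put

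$$\rho_r=\operatorname{law}(\tilde U)*\mathcal H_r .$$

This law depends only on $D$, $N$ and $r$.

**Lemma 7.** *Under (18), $\lim_{r\to\infty}\limsup_n\mathbf E\,\mathsf d(\pi,\rho_r)=0$.*

*Proof.* First fix $r$ and use the coupling of Lemma 6. We have $\|f(YY^T)-f(GG^T)\|_2\to0$ in probability for $f(u)=(1+tu)^{-1}$, and hence for all continuous $f$ vanishing at infinity.

Let $P$ be the coordinate projector of a block. Since $F$ has no positive atoms, this block agrees, up to $o(n)$ indices and for both matrices, with the set of eigenvalues in a fixed interval or in $\{0\}$. Approximating the indicator of that set by continuous functions and using Lemma 4, we obtain

$$\|UPU^T-\tilde UP\tilde U^T\|_2\to0 .$$

Thus $\tilde U^TU$ is within $o(1)$ of its block diagonal part. The polar factor $Q\in\mathcal H_r$ of that part is a nearest orthogonal matrix to it, so $\|U-\tilde UQ\|_2\to0$. Since $G$ is independent of the data,

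$$\mathbf E\,\mathsf d(\pi*\mathcal H_r,\rho_r)\to0. \tag{22}$$

It remains to compare $\pi$ with $\pi*\mathcal H_r$. Fix $M$. Call one of the first $r$ blocks *good* if its eigenvalues lie in a segment of length $M/r$. Call the additional block good if $y>1$. With probability tending to one, the fraction of indices outside good blocks is at most $u_*/M+1/r+o(1)$.

Let $\mathcal H'$ be the product of the special orthogonal groups of the good blocks. Its Ricci curvature is at least $n/(cr)$ for large $n$. The gradient of $\log\pi$ along $\mathcal H'$ has squared norm at most

$$cN^2\Big(\sum_{i,j\text{ in the same good block}}(\lambda_i-\lambda_j)^2\Delta_{ij}^2+|\nabla\psi|^2\Big)\le cN^2\Big(\frac{nM^2}{r^2}\,b_n(M/r)+|\nabla\psi|^2\Big).$$

By (2), $W_2^2\le\mathcal I/\rho^2$. Applying this on each coset $U\mathcal H'$, we find

$$\mathbf E\,\mathsf d^2(\pi,\pi*\mathcal H')\le cM^2\,\mathbf E\,b_n(M/r)+cr^2n^{-1}\mathbf E|\nabla\psi|^2 .$$

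A Haar element of $\mathcal H'$ becomes one of $\mathcal H_r$ after we randomize the other blocks and one sign in each good block. In the upper limit this changes it by at most $2(u_*/M+1/r)^{1/2}$ in $\|\cdot\|_2$. Let $n$, $r$ and $M$ tend to infinity, in this order, and use (12) and (22). □

Let $\pi_{\mathfrak X}$ be the true posterior law of $U$ for a sample from (1). By the *normal problem* we mean the problem with the same prior and $N$ observations from $\mathbf N(0,\Omega^{-1})$.

**Theorem 2.** *Under A–D the following statements hold.*

1. *$\mathbf E\,\mathsf d(\pi_{\mathfrak X},\pi^0_C)\to0$ and $\mathbf E\,\mathcal K(\pi_{\mathfrak X}\mid\pi^0_C)=o(n^2)$.*
2. *Let $\ell_n(\Omega,a)\ge0$ be loss functions on arbitrary decision spaces, with $|\ell_n(\Omega,a)-\ell_n(\Omega',a)|\le c\|\Omega-\Omega'\|_2$. Any rule that minimizes $\int\ell_n\,d\pi_C^0$ has, for a sample from (1), an expected loss within $o(1)$ of the infimum over all rules. If the loss is invariant under simultaneous rotation of $\Omega$ and the decision, this infimum differs by $o(1)$ from that in the normal problem.*
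3. *The mutual information between $\Omega$ and $\mathfrak X$ differs by $o(n^2)$ from that in the normal problem.*

*Proof.* Pass to an eigenbasis of $C$. This multiplies $U$ on the right by a matrix determined by the sample, which preserves $\mathsf d$.

By (5) and Lemma 5, $\pi_{\mathfrak X}$ satisfies (18) with $\psi=\log Z$. By (16) and Lemma 5, both $\pi_C^0$ and the posterior in the normal problem satisfy (18) with $\psi=0$. By Lemma 7, all three are close to the same law $\rho_r$. This proves the first assertion of 1.

The posterior risk of each decision is a Lipschitz function of the posterior in the distance $\mathsf d$, with a common constant. Hence so is the infimum over decisions. For invariant losses this infimum is unchanged by the change of basis. Statement 2 follows.

For the entropy, let $C'=\min(C,u_*)$. By (12) its spectrum also satisfies (16), so $\mathbf E\,\mathsf d(\pi_{\mathfrak X},\pi^0_{C'})\to0$. Both laws are invariant under a change of sign of the first row of $U$, and we use this sign change to transfer them to $\mathrm{SO}(n)$. There $\mathbf EW_2^2=o(n)$. The potential of $\pi^0_{C'}$ has Hessian at least $-cn$. The relative Fisher information is at most $cN^2|C-C'-\Sigma|^2$, and its mean is $O(n^3)$ because $\mathbf E\tau(C^2)\le n/N+\mathbf E\tau(\Sigma^2)$.

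The first inequality in (2) now gives $\mathbf E\,\mathcal K(\pi_{\mathfrak X}\mid\pi^0_{C'})=o(n^2)$. The bound (17), applied to $C$ and $C'$, completes the proof of 1.

Finally, the mutual information equals

$$\mathbf E\,\mathcal K(\pi_{\mathfrak X}\mid\pi_C^0)-\frac N2\,\mathbf E\operatorname{tr}\Omega C-\mathbf E\log\int e^{-\frac N2\operatorname{tr}U^TDUC}\,dU.$$

In the normal problem the first term is zero. The second terms in the two problems differ by $o(n^2)$ by (5), and the third terms differ by $o(n^2)$ by (16). □

## Estimators Unimprovable in the Class of All Estimators

Put

$$R=\Lambda_{-2}-\int\Gamma^2\,dF .$$

For $u>0$ we use the smoothed statistic of [1],

$$\Gamma_{n\varepsilon}(u)=\operatorname{Re}\big[(1-n/N)z^{-1}+2(n/N)g_n(z)\big],\qquad z=u-\mathrm i\varepsilon,$$

with its values truncated to $[1/c_2,1/c_1]$. If $n\le N$, put $\Gamma_{n\varepsilon}(0)=1$.

If $n>N$, we also need an estimate of $\Lambda_{-1}$. Choose a polynomial $\sum_j a_ju^j$ within $\varepsilon$ of $1/u$ on $[c_1,c_2]$. Expanding (9) at infinity expresses each $\Lambda_j$, $j\ge1$, as a polynomial in $y$ and the first $j$ moments of $F$. Substitute $n/N$ and the moments of $\min(C,u_*)$, and call the result $\widehat\Lambda_j$. Choose $\Gamma_{n\varepsilon}(0)$ so that $\int\Gamma_{n\varepsilon}\,dF_n=a_0+\sum_{j\ge1}a_j\widehat\Lambda_j$, and truncate this value as before. The resulting estimator does not use $F_0$ or the form of $\mathfrak M$.

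**Theorem 3.** *Under A–D,*

$$\lim_{\varepsilon\to0}\limsup_n\mathbf E\,\Big|\,\|\Omega-\Gamma_{n\varepsilon}(C)\|_2^2-R\,\Big|^2=0. \tag{23}$$

*Let $\widehat\Omega$ be any sequence of estimators, which may depend on the whole sample, on $D$ and on $\mathfrak M$. Put $d_n=\|\widehat\Omega-\Gamma(C)\|_2$. Then*

$$\|\Omega-\widehat\Omega\|_2^2=R+d_n^2+(1+d_n)\,o_n, \tag{24}$$

*where the variables $o_n$ are uniformly bounded and tend to zero in probability. In particular, $\liminf_n\mathbf E\|\Omega-\widehat\Omega\|_2^2\ge R$, and the loss tends to $R$ in probability if and only if $d_n\to0$ in probability.*

*Proof.* By Lemmas 4 and 5,

$$\|\Delta\|_2^2=\tau(D^2)-2\int\Gamma\,dm_n+\int\Gamma^2\,dF_n\to R .$$

For fixed $\varepsilon$, the functions $\Gamma_{n\varepsilon}$ converge in probability, uniformly on bounded subsets of $(0,\infty)$. Their limits tend pointwise to $\Gamma$ as $\varepsilon\to0$. For $y>1$, the estimate of $\Lambda_{-1}$ has limiting error at most $\varepsilon$, so the values at zero also converge. Bounded convergence gives (23).

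Expanding the square in (24), we see that it suffices to prove $\tau(A\Delta)\to0$ in probability for every symmetric statistic $A$ with $\|A\|_2\le1$. By Theorem 2, we may replace $\Delta$ by $\Delta'=\Omega'-\Gamma(C)$, where $\Omega'$ is drawn according to $\pi^0_C$.

Work in an eigenbasis of $C$. The law $\pi_C^0$ is invariant under changes of sign of the basis vectors. Hence the off-diagonal part of $\tau(A\Delta')$ has mean square at most

$$2n^{-2}\,\mathbf E\sum_{i,j}A_{ij}^2(\Delta'_{ij})^2\le c/n .$$

The square of the diagonal part is at most $n^{-1}\sum_i(\Delta'_{ii})^2$. The terms with $\lambda_i>0$ vanish in the mean by (12) and case 3 of Lemma 5.

Let $P$ project onto the kernel of $C$. Since $\pi^0_C$ is invariant under rotations of this kernel, the remaining terms have mean at most $c\,\mathbf E|\tau(P\Delta')|+c/n$. This tends to zero by Lemma 4 with $f=1_{\{0\}}$. □

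The same proof shows that $R$ is the least limiting quadratic risk in the normal problem.

**Example 2.** Consider the Ising model in which $\Omega$ has the two eigenvalues $\Lambda_{-1}\pm a$ with equal multiplicities (the random orthogonal model). Formula (8) gives $\theta_n\le a^2$, so the theorems apply for $a<1$ and every $y$.

By (13), $\int u\,\Gamma\,dF=1$, and the variance of $F$ is $\Lambda_2-1+y$. Projecting $\Gamma$ onto the linear functions, we obtain

$$R\le a^2-\frac{(\Lambda_{-1}-1)^2}{\Lambda_2-1+y}.$$

For $a^2=3/4$ and $y=1/2$ we have $\Lambda_{-1}=3/2$ and $\Lambda_2=4/3$, so $R\le9/20$. In the same units, the replica prediction for the best row-by-row estimator in [4, formula (30)] is $9/16$.

**Remark 1.** Theorem 3 is false without D. Take the Ising model with $y<1$, and let $D^{-1}$ have eigenvalues $\delta$ and $2-\delta$ with equal multiplicities. Then A–C hold. Up to a multiple of $I$, the matrix $\Omega$ is a Haar projector of rank $n/2$ times a number of order $1/\delta$.

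In the normal problem, the $n/2$ lowest sample eigenvectors recover this projector with error $O(\sqrt\delta)$. Hence $R=O(1/\delta)$. A binary sample takes only $2^{nN}$ values, whereas a $\|\cdot\|_2$-ball of radius $t$ contains at most a fraction $(ct)^{n^2/4}$ of the projectors [21]. By the union bound, every estimator has loss at least $c(y)\delta^{-2}$ with probability tending to one. For small fixed $\delta$ this exceeds $R$.

For binary data, $P_\Omega$ is even and $\Sigma$ is its covariance matrix. We now return to the estimation of $\Sigma^{-1}$.

**Lemma 8.** *For the Ising model under A and D, $\|\Sigma^{-1}-\Omega\|_2\to0$ in probability.*

*Proof.* Let $J$ be the off-diagonal part of $-\Omega$. Put

$$h=Jx,\qquad v_i=x_i-\tanh h_i,\qquad q_i=\cosh^{-2}h_i .$$

The variable $v_i$ has zero mean given the other coordinates. Hence $\langle v_ix_j\rangle=\delta_{ij}\langle q_i\rangle$. Expanding $\tanh h_j$ in $x_i$ gives

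$$\langle v_iv_j\rangle=-J_{ij}\langle q_iq_j\rangle+O(J_{ij}^2),\qquad i\ne j.$$

The first terms form a matrix of norm at most $\|J\|$, and the remainders have bounded row sums. Thus $\langle vv^T\rangle\le cI$. The Cauchy–Schwarz inequality gives $\Sigma^{-1}\le c\operatorname{diag}(\langle q_i\rangle^{-2})$. By Jensen's inequality,

$$\tau(\Sigma^{-4})\le cn^{-1}\sum_i\langle e^{16|h_i|}\rangle .$$

For fixed $x$, the weight $w(x)$ is unchanged by rotations of $\Omega$ that fix $x$. Under this weight, the component of $\Omega x$ orthogonal to $x$ has a uniform direction and length at most $c\sqrt n$. Its coordinates are therefore uniformly sub-Gaussian, and they differ from $-h_i$ by bounded quantities. Hence $\mathbf EZ\langle e^{16|h_i|}\rangle\le c$.

By Lemma 2, $\tau(\Sigma^{-4})$ is bounded in probability. The normalized trace norm of $\Sigma^{-1}-\Omega$ is at most $c\|\Sigma^{-1}\|_2\|\Sigma-\Omega^{-1}\|_2$, which tends to zero by (5). Interpolation between the Schatten norms of orders $1$ and $4$ completes the proof. □

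For Haar $U$, $n^{-1}\mathbf E\sum_i(\Omega_{ii}-\Lambda_{-1})^2\to0$. Thus an estimator $\widehat J$ with zero diagonal has asymptotically the same error as the estimator $\Lambda_{-1}I-\widehat J$ of $\Omega$. Theorem 3 and Lemma 8 give the following.

**Corollary.** *For Ising populations under A, C and D, let $\widehat\Sigma^{-1}$ and $\widehat J$ be arbitrary estimators, and let $\delta>0$. With probability tending to one,*

$$\|\Sigma^{-1}-\widehat\Sigma^{-1}\|_2^2\ge R-\delta,\qquad n^{-1}\sum_{i\ne j}(J_{ij}-\widehat J_{ij})^2\ge R-\delta .$$

*For sufficiently small $\varepsilon$, the choices $\widehat\Sigma^{-1}=\Gamma_{n\varepsilon}(C)$ and $\widehat J_{ij}=-\Gamma_{n\varepsilon}(C)_{ij}$ make both losses at most $R+\delta$ with probability tending to one.*
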